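\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\emp}{\widehat{\varepsilon}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{A one-step proof of the generalization bound\\ for mirror descent on a single neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boffi, Tu, and Slotine bounded the excess risk of the Reflectron, a family of mirror descent-like methods for learning a single neuron, in terms of the geometry used for training. We give a short proof of their main theorem in continuous and discrete time. The proof selects one iterate by the pigeonhole principle and examines only the step that leaves it. It never estimates the norm of the pseudogradient, and it needs no convex duality, auxiliary loss, or induction. The printed theorem requires two corrections, and we show by counterexample that it fails without either one. We prove the corrected theorem for the full range of step sizes, within the original time horizon, and with a smaller optimization error term in discrete time.
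\end{abstract}

\section{Introduction}

A single neuron trained with the square loss is one of the few nonconvex models for which the effect of optimization geometry on generalization can be quantified. \citet{bts} did so for the \emph{Reflectron}, an algorithm specified by a potential $\psi$ and a weight function $\xi$. It includes mirror descent and the GLM-tron of \citet{kkks} as special cases. Their main theorem says that some early iterate has small excess risk. It is stated for a flow in their Theorem~3.1 and for the projected iteration in their Theorem~4.1.

Most of the work lies in discrete time. There, the original proof passes through the unprojected iterate with the generalized Pythagorean theorem. It then uses Bregman duality and the smoothness of the Fenchel conjugate to bound the discretization error by the squared dual norm of the pseudogradient. This norm is split in two, and Jensen's inequality bounds one part by an auxiliary weighted loss. The other part is quadratic in the noise, and an extra hypothesis on the noise level is introduced to absorb it. An induction keeps the iterates in a Bregman ball, and a comparison lemma returns from the auxiliary loss to the square loss.

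In this work, we show that all of these steps can be dropped. We choose the iterate first, and we pair the pseudogradient there with the error of the \emph{next} iterate. Completing a square on each example disposes of the discretization error, and the noise enters only linearly.

\paragraph{Outline of results}
Section~\ref{sec:cont} treats the flow, and Section~\ref{sec:disc} treats the iteration. Both proofs are elementary. The only results we import are two textbook facts about Rademacher complexity, which pass from empirical to population risk as in the original argument.

Our statements correct the printed ones in two places. First, the Rademacher complexity must be that of the neurons rather than of the underlying linear functions; replacing one by the other costs the Lipschitz constant $L$ of the activation. Second, when $\xi$ depends on the parameters, the noise bound must hold with $\xi$ evaluated at the iterates. The original proof uses it in this form, although the original statement evaluates $\xi$ at the true parameters. Section~\ref{sec:counter} shows that the theorem is false if either correction is omitted. When $L\le1$ and $\xi$ does not depend on the parameters, our theorems imply the printed bounds unchanged.

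\subsection{Related work and significance}

\paragraph{Analyses of the GLM-tron}
The inequality~\eqref{eq:mono} for monotone Lipschitz activations is the basis of the analysis of \citet{kkks}, as is the idea of counting how often a distance to the true parameters can decrease. We use both. \citet{fcg} carried this approach over to gradient descent by means of a weighted loss and a lower bound on the weights, and \citet{bts} extended it to general potentials. All three analyses bound the squared norm of the update, which is the estimate we avoid.

\paragraph{Early-stopped mirror descent}
\citet{vkr} study linear and kernel models through a stopping time before which the iterates remain in a Bregman ball. Our choice of time is of the same kind. Its continuous version, minimizing a linearly perturbed function, is the device familiar from \citet{ekeland}. Combining the three-point identity with optimality of the next iterate is also standard; see \citet{ct} and, for a recent statistical treatment, \citet{pztt}. When $\xi\equiv1$, the pseudogradient is the gradient of the convex matching loss \citep{ahw}, so the smooth convex analysis in the latter work applies. That route still requires a return to the square loss and an argument for membership in the Bregman ball. It is unavailable for general $\xi$, where the pseudogradient need not be a gradient. Our contribution is the pair of estimates~\eqref{eq:next} and~\eqref{eq:square}, which complete the next-iterate argument without any objective function.

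\section{Problem setting and background}

Let $(x_i,y_i)_{i=1}^n$ be i.i.d.\ samples from a distribution on $\calX\times[0,1]$, where $\calX\subseteq\R^d$ and $\E[y\mid x]=u(\ip{\theta}{x})$. We keep the two standing assumptions of \citet{bts}.

\begin{assumption}\label{as:psi}
The potential $\psi$ is $\sigma$-strongly convex for a norm $\norm{\cdot}$ on a convex set $\calM\ni\theta$, and its minimum value is $0$.
\end{assumption}

\begin{assumption}\label{as:u}
The map $u:\R\to[0,1]$ is nondecreasing and $L$-Lipschitz.
\end{assumption}

For the hypothesis $h_w(x)=u(\ip{w}{x})$, set $r_i(w)=h_w(x_i)-h_\theta(x_i)$. The excess risk, its empirical version, and their maximum are
\[
\varepsilon(w)=\E\,(h_w(x)-h_\theta(x))^2,\qquad
\emp(w)=\frac1n\sum_{i=1}^n r_i(w)^2,\qquad
\zeta(w)=\max\{\varepsilon(w),\emp(w)\}.
\]
A weight function $\xi:\calM\times\calX\to[0,\infty)$ defines the pseudogradient and its noise part,
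\[
g(w)=\frac1n\sum_{i=1}^n(h_w(x_i)-y_i)\,\xi(w,x_i)\,x_i,\qquad
e(w)=\frac1n\sum_{i=1}^n(h_\theta(x_i)-y_i)\,\xi(w,x_i)\,x_i,
\]
so that
\begin{equation}\label{eq:split}
g(w)=\frac1n\sum_{i=1}^n\xi(w,x_i)\,r_i(w)\,x_i+e(w).
\end{equation}
As in the original work, the algorithms are taken to be well defined: their trajectories exist, and $\psi$ is differentiable at the points they visit. We assume $\psi(\theta)>0$, since otherwise both algorithms start at $\theta$.

\paragraph{Notation.}
We write $\norm{\cdot}_*$ for the dual norm and $d_\psi(v\|w)=\psi(v)-\psi(w)-\ip{\nabla\psi(w)}{v-w}$ for the Bregman divergence. Let
\[
V(w)=\frac{d_\psi(\theta\|w)}{\psi(\theta)},\qquad
R=\sqrt{\frac{2\psi(\theta)}{\sigma}},\qquad
\calF=\{x\mapsto\ip{w}{x}:w\in\calM,\ V(w)\le1\}.
\]
The Rademacher complexity of a class $\calG$ is $\calR_n(\calG)=\E\sup_{f\in\calG}\frac1n\sum_i\epsilon_if(x_i)$, where the $\epsilon_i$ are independent uniform signs. For $\delta\in(0,1)$, put
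\[
\Delta=4\calR_n(u\circ\calF)+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]

\paragraph{Basic facts.}
By Assumption~\ref{as:u}, a nonzero $r_i(w)$ has the sign of $\ip{w-\theta}{x_i}$ and at most $L$ times its magnitude. Hence
\begin{equation}\label{eq:mono}
r_i(w)\ip{w-\theta}{x_i}\ge r_i(w)^2/L.
\end{equation}
Strong convexity gives $d_\psi(v\|w)\ge\frac\sigma2\norm{v-w}^2$, and in particular
\begin{equation}\label{eq:radius}
\norm{w-\theta}\le R\sqrt{V(w)}.
\end{equation}
Expanding the definitions gives the three-point identity
\begin{equation}\label{eq:three}
\psi(\theta)\,(V(w)-V(v))=d_\psi(v\|w)+\ip{\nabla\psi(w)-\nabla\psi(v)}{v-\theta}.
\end{equation}
Both algorithms start at a minimizer $w$ of $\psi$ over a convex set containing $\theta$. There $\psi(w)\ge0$ and $\ip{\nabla\psi(w)}{\theta-w}\ge0$, so $V\le1$ at initialization.

Finally, the textbook results in Appendix~\ref{app:prelim} show that $\calR_n(u\circ\calF)\le L\calR_n(\calF)$ and that, with probability at least $1-\delta$,
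\begin{equation}\label{eq:unif}
\zeta(w)\le\emp(w)+\Delta\qquad\text{for every $w$ with }V(w)\le1.
\end{equation}
The remaining task is deterministic: find a point of the trajectory at which $V\le1$ and $\emp$ is small.

\section{Continuous-time theory}\label{sec:cont}

We begin with the flow, where the choice of time is almost the whole proof. In this section $\xi\equiv1$, so that $e$ does not depend on $w$, and
\begin{equation}\label{eq:flow}
\frac{d}{dt}\nabla\psi(w_t)=-g(w_t),\qquad w_0=\argmin_{w\in\calM}\psi(w).
\end{equation}

\begin{thm}\label{thm:cont}
Let Assumptions~\ref{as:psi} and~\ref{as:u} hold, let $\eta>0$, and set $T=\sqrt{\sigma\psi(\theta)/(2\eta^2)}$. With probability at least $1-\delta$, if $\norm{e}_*\le\eta$, then the flow~\eqref{eq:flow} satisfies
\[
\zeta(w_t)\le\sqrt{\frac{8L^2\eta^2\psi(\theta)}{\sigma}}+\Delta=2L\eta R+\Delta
\]
at some time $t<T$.
\end{thm}

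\begin{proof}
The path is continuous because $\sigma\norm{w_s-w_t}\le\norm{\nabla\psi(w_s)-\nabla\psi(w_t)}_*$. Thus $f(s)=V(w_s)+s/T$ is continuous on $[0,T]$. Since $f(0)\le1\le f(T)$, it has a minimizer $t<T$, and $V(w_t)\le f(t)\le1$. Note that $\psi(\theta)=\eta RT$. For $t<s\le T$, identity~\eqref{eq:three} and minimality give
\[
\ip{\nabla\psi(w_t)-\nabla\psi(w_s)}{w_s-\theta}\le\psi(\theta)\,(V(w_t)-V(w_s))\le\eta R\,(s-t).
\]
Divide by $s-t$ and let $s\downarrow t$. By~\eqref{eq:split}--\eqref{eq:radius},
\[
\eta R\ge\ip{g(w_t)}{w_t-\theta}\ge\emp(w_t)/L-\eta R.
\]
Hence $\emp(w_t)\le2L\eta R$, and~\eqref{eq:unif} finishes the proof.
\end{proof}

The argument does not use a Hessian of $\psi$. It therefore applies directly to $\psi=\frac12\norm{\cdot}_q^2$ with $1<q<2$, which need not be twice differentiable.

\section{Discrete-time algorithms}\label{sec:disc}

Let $\calC\ni\theta$ be a convex constraint set and let $\lambda>0$. The Reflectron starts at $w_1=\argmin_{w\in\calC\cap\calM}\psi(w)$ and iterates
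\begin{equation}\label{eq:iter}
\nabla\psi(\phi_{t+1})=\nabla\psi(w_t)-\lambda g(w_t),\qquad
w_{t+1}=\argmin_{z\in\calC\cap\calM}d_\psi(z\|\phi_{t+1}).
\end{equation}
The weight function is now arbitrary, subject to the bounds imposed by \citet{bts}.\footnote{The two radii that define $\gamma$ are interchanged in their theorem statement. We use the order that appears in their proof.}

\begin{assumption}\label{as:xi}
We have $\norm{x_i}_*\le C$, $\norm{\theta}\le W$, and $\xi\le B$. Moreover, $\xi(w,x)\ge\gamma>0$ whenever $\norm{w}\le W+R$ and $\norm{x}_*\le C$.
\end{assumption}

\begin{thm}\label{thm:disc}
Let Assumptions~\ref{as:psi}, \ref{as:u}, and~\ref{as:xi} hold. Let $\eta>0$ and $\lambda\le\sigma/(2C^2BL)$, and set $T=\frac1\lambda\sqrt{\sigma\psi(\theta)/(2\eta^2)}$. Suppose $T>1$, so that an index below $T$ exists. With probability at least $1-\delta$, if $\norm{e(w_s)}_*\le\eta$ for all $s<T$, then the iteration~\eqref{eq:iter} satisfies
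\[
\zeta(w_t)\le\sqrt{\frac{32L^2\eta^2\psi(\theta)}{\gamma^2\sigma}}+\Delta=\frac{4L\eta R}{\gamma}+\Delta
\]
for some $t<T$.
\end{thm}

\begin{proof}
Let $N\ge1$ be the largest integer strictly below $T$, so that $T\le2N$. The first $N$ decrements of $V$ sum to at most $1$. Hence there is a first $t\le N$ with
\[
a:=V(w_t)-V(w_{t+1})\le1/N.
\]
Write $w=w_t$, $v=w_{t+1}$, and $r_i=r_i(w)$. All earlier decrements are positive, so $V(w)\le1$. By~\eqref{eq:radius}, we get $\norm{w}\le W+R$ and, whatever the sign of $a$,
\begin{equation}\label{eq:next}
\norm{v-\theta}\le R\sqrt{1-a}\le R\,(1-a/2).
\end{equation}
On each example, \eqref{eq:mono} and completion of a square give
\begin{equation}\label{eq:square}
r_i\ip{v-\theta}{x_i}\ge\frac{r_i^2}{L}-C|r_i|\norm{v-w}\ge\frac{3r_i^2}{4L}-LC^2\norm{v-w}^2.
\end{equation}
Since $v$ minimizes $d_\psi(\cdot\|\phi_{t+1})$ over a convex set containing $\theta$, the derivative toward $\theta$ is nonnegative: $\ip{\nabla\psi(v)-\nabla\psi(w)+\lambda g(w)}{\theta-v}\ge0$. Insert this into~\eqref{eq:three}. Then apply~\eqref{eq:split}, \eqref{eq:next}, and~\eqref{eq:square}, using $\gamma\le\xi(w,x_i)\le B$:
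\begin{align*}
\psi(\theta)\,a
&\ge\frac\sigma2\norm{v-w}^2+\lambda\ip{g(w)}{v-\theta}\\
&\ge\Big(\frac\sigma2-\lambda BLC^2\Big)\norm{v-w}^2+\frac{3\lambda\gamma}{4L}\,\emp(w)-\lambda\eta R\,(1-a/2).
\end{align*}
The first term is nonnegative by the choice of $\lambda$, and $\psi(\theta)=\lambda\eta RT$. Therefore
\[
\frac{3\gamma}{4L}\,\emp(w)\le\eta R\,\big(1+(T-\tfrac12)\,a\big)\le\eta R\,(1+T/N)\le3\eta R,
\]
and~\eqref{eq:unif} finishes the proof.
\end{proof}

Nothing is lost by requiring $T>1$. If $T\le1$, the initial point already satisfies the bound, because $\gamma\,\emp(w_1)\le BL^2C^2R^2\le L\psi(\theta)/\lambda=L\eta RT$.

The noise hypothesis is used only at the selected iterate. When $\xi$ does not depend on $w$, as in the mirror descent version of the GLM-tron, it is a single condition on the sample and is identical to the printed one. We do not need the additional hypothesis $\eta\le R$ that is introduced during the original proof.

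\section{Necessity of the corrections}\label{sec:counter}

In our notation, the bounds printed in Theorems~3.1 and~4.1 of \citet{bts} are, respectively,
\begin{equation}\label{eq:printed}
2L\eta R+\Delta_0
\quad\text{and}\quad
\frac{4L\eta R}{\gamma}\Big(1+\frac{1}{2C^2LB}\Big)+\Delta_0,
\qquad
\Delta_0=4\calR_n(\calF)+\sqrt{\frac{8\log(1/\delta)}{n}}.
\end{equation}
They are stated under the hypothesis $\norm{e(\theta)}_*\le\eta$, with the same horizons and step sizes as ours. Theorem~\ref{thm:disc} removes the factor in parentheses. We also have $\Delta<\Delta_0$ when $L\le1$, and for every $L$ once $\calR_n(\calF)$ in $\Delta_0$ is replaced by $\calR_n(u\circ\calF)$ or by $L\calR_n(\calF)$. This slack covers the case $\eta=0$ as well: apply our theorems with a sufficiently small positive $\eta$.

The next two results show that no proof can establish the printed statements in general. They are proved in Appendix~\ref{app:proofs}.

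\begin{prop}[The factor $L$]\label{prop:L}
For each $n$, there is a noiseless instance with $\xi\equiv1$ for which both bounds in~\eqref{eq:printed} are $O(n^{-1/2})$ at fixed $\delta$, while $\varepsilon(w_t)\ge1/2$ for all $t$, along both the flow and the iteration.
\end{prop}

\begin{prop}[The noise hypothesis]\label{prop:noise}
For each $n\ge2$, there is an instance with $d=L=\gamma=1$ for which the second bound in~\eqref{eq:printed} is $O(n^{-1/2})$ at $\delta=1/6$. Yet with probability greater than $1/6$, we have both $|e(\theta)|\le\eta$ and $\varepsilon(w_t)\ge1/64$ for all $t$.
\end{prop}

\section{Conclusions and future directions}

The generalization bound for the Reflectron follows from a single step on which the Bregman divergence fails to decrease much. On that step, strong convexity pays for the discretization example by example, and the small decrement bounds the risk. The geometry enters only through $\sigma$, $\psi(\theta)$, $\eta$, and the class $\calF$, so existing estimates of these quantities for particular potentials can be substituted directly. Proposition~\ref{prop:noise} relies on a sharply peaked weight function. It would be interesting to know which regularity conditions on $\xi$ allow a noise bound at $\theta$ alone to suffice.

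\appendix

\section{Preliminary results}\label{app:prelim}

The following two results concern arbitrary function classes and involve no algorithm.

\begin{thm}[{\citealp[Theorem~3.3]{mrt}}]\label{thm:rad}
Let $\calG$ be a class of $[0,1]$-valued functions, and let $x_1,\dots,x_n$ be i.i.d. With probability at least $1-\delta$, every $f\in\calG$ satisfies
\[
\E f(x)\le\frac1n\sum_{i=1}^nf(x_i)+2\calR_n(\calG)+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{thm}

\begin{thm}[{\citealp[Lemma~26.9]{ssbd}}]\label{thm:contr}
If $A\subseteq\R^n$ and $\varphi_1,\dots,\varphi_n:\R\to\R$ are $\rho$-Lipschitz, then
\[
\E_\epsilon\sup_{p\in A}\sum_{i=1}^n\epsilon_i\varphi_i(p_i)\le\rho\,\E_\epsilon\sup_{p\in A}\sum_{i=1}^n\epsilon_ip_i.
\]
\end{thm}

To obtain~\eqref{eq:unif}, apply Theorem~\ref{thm:rad} to $\calG=\{(h_w-h_\theta)^2:V(w)\le1\}$. Conditionally on the sample, the maps $\varphi_i(p)=\min\{1,(p-h_\theta(x_i))^2\}$ are $2$-Lipschitz, so Theorem~\ref{thm:contr} gives $\calR_n(\calG)\le2\calR_n(u\circ\calF)$. Thus $\varepsilon(w)\le\emp(w)+\Delta$ whenever $V(w)\le1$, and~\eqref{eq:unif} follows because $\Delta\ge0$. Taking $\varphi_i=u$ instead gives $\calR_n(u\circ\calF)\le L\calR_n(\calF)$.

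\section{Omitted proofs}\label{app:proofs}

Both examples use $\calC=\calM=\R^d$, $\psi=\frac12\norm{\cdot}_2^2$, $\sigma=C=1$, and $\eta=1/n$. The algorithms start at $0$, and $\{V\le1\}$ is the ball of radius $R=\norm{\theta}_2$ about $\theta$. Consequently,
\[
\calR_n(\calF)=R\;\E\Big\Vert\frac1n\sum_{i=1}^n\epsilon_ix_i\Big\Vert_2\le\frac{R}{\sqrt n}.
\]
Write $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$.

\subsection{Proof of Proposition~\ref{prop:L}}

\begin{proof}
Let $x$ be uniform on the standard basis of $\R^{2n}$. Take $u(z)=\operatorname{clip}(nz)$, $\theta=(1/n,\dots,1/n)$, and $y=1$. Then $e=0$, $L=n$, $B=\gamma=1$, and $L\eta R=R=\sqrt{2/n}$, so both bounds in~\eqref{eq:printed} are $O(n^{-1/2})$. At least half of the basis vectors are absent from the sample, and the corresponding coordinates of $w_t$ remain $0$. On those inputs the prediction is $0$ and the target is $1$.
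\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}

\begin{proof}
Take $u=\operatorname{clip}$ and $\theta=1/2$. Let $(x,y)$ equal $(1/2,1/4)$ with probability $1-1/n$, and each of $(1,0)$ and $(1,1)$ with probability $1/(2n)$. Then $\E[y\mid x]=u(\theta x)$. Set
\[
\xi(w,x)=\begin{cases}2n,& wx\in[1/16,1/8],\\ 1,&\text{otherwise},\end{cases}
\qquad B=2n,\qquad\gamma=1,\qquad\lambda=\frac1{4n}.
\]
Since $R=1/2$, the second bound in~\eqref{eq:printed} is $O(n^{-1/2})$.

Consider the event that one sample equals $(1,0)$ and all the others equal $(1/2,1/4)$. Its probability is $\frac12(1-1/n)^{n-1}>1/6$. On this event $|e(\theta)|=1/(2n)\le\eta$, and for $w<1/8$,
\[
g(w)=\frac{n-1}{2n}\Big(u(w/2)-\frac14\Big)+\frac{u(w)\,\xi(w,1)}{n}.
\]
The first term is at least $-1/8$. The second is nonnegative, and it is at least $1/8$ when $1/16\le w<1/8$. A step from $w<1/16$ therefore ends below $1/16+\lambda/8<1/8$, while a step from $w\in[1/16,1/8)$ does not increase $w$. Every iterate thus stays below $1/8$, so its prediction at $x=1/2$ is below $1/16$. Hence $\varepsilon(w_t)\ge(1-1/n)(3/16)^2\ge1/64$ for all $t$.
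\end{proof}

\end{document}
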